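# Dual Instrumental Variable Regression Minimizes the Right Risk for Almost Every Structural Function

Claude

*Autonomous unpublished manuscript*

## Abstract

DualIV estimates a structural function through a saddle-point problem whose dual function depends on the outcome as well as the instrument. It therefore enforces moment conditions that the true function generally violates. We ask when it nevertheless minimizes the instrumental variable (IV) risk. In Gaussian designs, the answer reverses the usual role of smoothness. For every non-constant polynomial $p$, one fixed instance of the original kernel algorithm has non-vanishing excess risk on at least one of $p$ and $-p$. On almost every function in a Sobolev space, the same instance has excess risk $n^{-1+o(1)}$. This exponent is optimal, and it is attained while the estimate diverges in $L^2$. The main tool is a stability theorem: if a smooth function is small on the graph of a rough function, then all its derivatives are almost as small there. For bounded outcomes, we prove risk consistency under a generic first stage.

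## 1 Introduction

Regression does not recover a causal effect when treatment and outcome share a hidden cause. Prices and sales, for example, both respond to demand shocks that the analyst never sees. An instrument, such as a change in production costs, moves the treatment $X$ independently of those shocks. A candidate structural function $f$ can then be checked by asking whether the residual $Y-f(X)$ is predictable from the instrument $Z$.

Muandet, Mehrjou, Lee and Raj [1] turned this check into a game, called DualIV, between $f$ and a dual function $u$. Their dual function takes both $Y$ and $Z$ as inputs. The outcome is not a valid instrument, and later minimax estimators use a dual function of $Z$ alone [4–6]. This leaves a question about the original method: *when does a dual function that sees the outcome still lead to the right answer?*

One might expect this to happen only by coincidence, and in linear Gaussian models that is so. We show that these models are exceptional. For almost every structural function, DualIV satisfies the invalid moment conditions in the limit by adding large oscillations that the instrument cannot detect. The oscillations cost only a factor $n^{o(1)}$ in risk, compared with the parametric rate. In contrast, a source condition of the kind normally used to prove consistency makes the method fail whenever the confounding is non-negative.

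Section 2 gives the setting and reviews earlier work. Section 3 studies the population game, and Section 4 the kernel estimator. Section 5 works out an example from [1], and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Instrumental variable regression

Let $X\in\mathbb R^d$, $Y\in\mathbb R$ and $Z\in\mathbb R^{d_z}$ satisfy
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E\varepsilon=0,\qquad \varepsilon\perp\!\!\!\perp Z, \tag{1}$$
where $f^*$ is continuous and $f^*(X)$ and $\varepsilon$ are square integrable. Put $W=(Y,Z)$. We regard functions of $X$, $Z$ or $W$ as elements of $L^2(\mathbb P)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. When these are applied to an estimate, the sample is held fixed. Define
$$Tf=\mathbb E[f(X)\mid Z],\qquad Sf=\mathbb E[f(X)\mid Y,Z].$$
The IV risk that [1] sets out to minimize is $R(f)=\frac12\|Y-Tf\|^2$. The excess risk is
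$$\mathcal E(f)=R(f)-R(f^*)=\tfrac12\|T(f-f^*)\|^2 .$$
This quantity controls the error in evaluating policies that act through the instrument. If $\nu$ is the law of $X$ after $Z$ is reweighted by a density ratio $v$, then $|\int(f-f^*)\,d\nu|\le\|v\|\sqrt{2\mathcal E(f)}$.

We write $\langle x\rangle=1+|x|$, and $B(x,h)$ for a closed ball. For $s>d/2$, the Sobolev space $H^s=H^s(\mathbb R^d)$ is, up to an equivalent norm, the reproducing kernel Hilbert space (RKHS) of a Matérn kernel. Constants $c,C>0$ may change from line to line.

### 2.1 Previous work

Nonparametric IV regression solves the ill-posed equation $Tf=\mathbb E[Y\mid Z]$ [2]. DualIV adapts the dual embedding of Dai et al. [3] to this problem. Its authors observe that $u(Y,Z)$ is not an instrument. Liao et al. [4] and Dikkala et al. [5] use $u(Z)$ instead, and the latter obtain fast rates for $\mathcal E$. Strong-norm guarantees are now available for minimax and two-stage methods [6, 7]. All of these results concern valid moment conditions.

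The original formulation has remained in use [8–10]. Its consistency theorem [1, App. D] assumes that covariance operators have bounded inverses, and it concerns convergence to the population saddle point. We know of no earlier analysis of the IV risk that accounts for the invalid moments. Shen et al. [11] study inference on least-squares solutions of inverse problems that have no exact solution. In our main case, not even a least-squares solution exists. Lee and Chen [12] impose unbiasedness given the outcome in order to calibrate regression predictions.

**Ideas we build on.** Completeness of conditional expectation operators is known to be dense or generic in several senses [13, 14], and Theorem 2(b) is in that spirit. Theorem 2(a) uses the classical link between incompleteness of a curved exponential family and analytic relations among its parameters [15, 16]. These qualitative arguments give no rates.

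Our stability theorem is a version, for rough graphs and weak norms, of the dominating norm property from Whitney extension theory [17, 18]. Its proof borrows the self-improvement of exponents familiar there. Lemma 9 is a simple case of semialgebraic parametrization, and uses omitted values as in [19]. The sampling error is handled by the effective dimension method [20].

## 3 The outcome-dependent dual

### 3.1 The value of the game

DualIV solves $\min_f\max_u\Psi(f,u)$, where
$$\Psi(f,u)=\mathbb E[(f(X)-Y)u(W)]-\tfrac12\mathbb E[u(W)^2].$$
In [1, Secs. 3.2 and 3.4], the inner maximum is identified with $R(f)$ by equating $\langle Tf,u\rangle$ with $\mathbb E[f(X)u(W)]$. The latter is $\langle Sf,u\rangle$, so that step is valid for all $f$ and $u$ only if $X\perp\!\!\!\perp Y\mid Z$. The following elementary statement replaces it.

**Proposition 1.** *Let $u^\circ$ be the orthogonal projection of $Y$ onto $\mathcal K=\{u\in L^2(\mathbb P_W):\mathbb E[u(W)\mid X]=0\}$. Then*
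$$\max_{u\in L^2(\mathbb P_W)}\Psi(f,u)=\tfrac12\|Sf-Y\|^2 .$$
*The infimum over $f\in L^2(\mathbb P_X)$ is $\frac12\|u^\circ\|^2$, and every minimizing sequence satisfies $\mathcal E(f_j)\to\frac12\|\mathbb E[u^\circ\mid Z]\|^2$.*

### 3.2 Interpreting the dual function

The optimal dual function converges to $-u^\circ$ along a minimizing sequence. If $u^\circ=0$, the game minimizes the IV risk after all. This requires approximate solutions of $Sf=Y$. For scalar $X$ and $Z$, that is an equation in two variables with an unknown function of only one, so it looks overdetermined. The following model shows why this count misleads.

**Assumption 1 (Gaussian errors).** $X=\pi(Z)+V$ for a measurable map $\pi$, and $(V,\varepsilon)\sim N(0,\Sigma)$ is independent of $Z$, with $\Sigma\succ0$.

Under Assumption 1, smoothing any $u\in\mathcal K$ with the error density gives an analytic function on $\mathbb R^{d+1}$ that vanishes on the graph of $f^*$. The graph of a polynomial lies in the zero set of a non-zero analytic function, but most graphs do not. An irregular graph thus supplies the missing dimension.

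### 3.3 Theoretical analysis

**Theorem 2.** *We have $u^\circ=0$ in each of the following cases.*

*(a) Assumption 1 holds, and there is a non-empty open set at no point of which $f^*$ is real analytic.*

*(b) The outcome is bounded and the first stage is generic, in the following sense. Fix a continuous $f^*$ on $[0,1]^d$, a law of $Z$ with compact support $\mathcal Z$, and a density of $\varepsilon$ on $[-1,1]$. Let $\mathcal P$ be the complete metric space, under the uniform norm, of continuous conditional densities $p(x\mid z,e)$ of $X$ given $(Z,\varepsilon)$ on $[0,1]^d\times\mathcal Z\times[-1,1]$. Then $u^\circ=0$ for all $p$ in a dense $G_\delta$ subset of $\mathcal P$.*

Rates depend on how large the approximate solutions must be. To bound their size, we quantify irregularity.

**Definition 3.** A function $f:\mathbb R^d\to\mathbb R$ is *tempered Hölder* if, for some $\gamma\in(0,1]$ and $b,C>0$,
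$$|f(x)-f(x')|\le C\langle x\rangle^b|x-x'|^\gamma\quad\text{whenever }|x-x'|\le1 .$$
It is *rough* if, in addition, there are an integer $m$ and numbers $0<r<m$ and $c>0$ such that, after possibly increasing $b$,
$$\inf_{\deg P<m}\ \sup_{B(x,h)}|f-P|\ \ge\ c\langle x\rangle^{-b}h^r\qquad\text{for all }x\in\mathbb R^d,\ 0<h\le1, \tag{2}$$
where the infimum is over polynomials.

The exponents $\gamma$ and $r$ need not match. A rough function can have any finite number of derivatives, as the next result shows.

**Proposition 4.** *Let $G$ be a centered Gaussian process with a Matérn covariance, let $f_0$ be tempered Hölder, and let $a\ge0$. Then $f_0+(1+|x|^2)^{-a}G$ is almost surely rough. Consequently, almost every function in $H^s$ is rough, for every $s>d/2$.*

Here "almost every" refers to prevalence [21]. A Borel set is prevalent if some probability measure on the space gives full mass to every translate of it. Finite intersections of prevalent sets are prevalent.

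For an RKHS $\mathcal F$ that is dense in $L^2(\mathbb P_X)$, let
$$\mathcal A(\lambda)=\min_{f\in\mathcal F}\ \|Sf-Y\|^2+\lambda\|f\|_{\mathcal F}^2 .$$
Then $\mathcal A(\lambda)\downarrow\|u^\circ\|^2$ as $\lambda\downarrow0$. An exact solution of $Sf=Y$ in $\mathcal F$ would give $\mathcal A(\lambda)=O(\lambda)$. Roughness gives nearly the same bound.

**Theorem 5.** *Suppose that Assumption 1 holds, $\pi(Z)$ is sub-Gaussian, and $f^*$ is rough. Let $\mathcal F=H^s$ for any $s>d/2$. Then $\mathcal A(\lambda)=O(\lambda^{1-\eta})$ as $\lambda\downarrow0$, for every $\eta>0$.*

The theorem requires neither $f^*\in\mathcal F$ nor any condition on the strength of the instrument.

## 4 Kernelized DualIV

Let $k$ and $l$ be continuous kernels bounded by one, with RKHSs $\mathcal F$ and $\mathcal U$ dense in $L^2(\mathbb P_X)$ and $L^2(\mathbb P_W)$. Put $\varphi(w)=l(w,\cdot)$ and $\mathcal C=\mathbb E[\varphi(W)\otimes\varphi(W)]$. Given an i.i.d. sample, let $\widehat{\mathcal C}$ be the empirical version of $\mathcal C$. For given $\lambda_1,\lambda_2$, the estimator $\hat f$ of [1, Algorithm 1] minimizes
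$$\widehat Q(f)=\Big\|(\widehat{\mathcal C}+\lambda_1)^{-1/2}\,\frac1n\sum_{i=1}^n(f(x_i)-y_i)\varphi(w_i)\Big\|_{\mathcal U}^2+\lambda_2\|f\|_{\mathcal F}^2 .$$
We analyze this estimator without modification. Define
$$\mathcal N(\lambda)=\mathbb E\big[(1+Y^2)\|(\mathcal C+\lambda)^{-1/2}\varphi(W)\|_{\mathcal U}^2\big],\qquad
\omega(\lambda)=\sup_{g\in\mathcal G}\min_{u\in\mathcal U}\big\{\|g-u\|+\lambda\|u\|_{\mathcal U}^2\big\},$$
where $\mathcal G=\{Y,Tf^*\}\cup\{Tf:\|f\|_{\mathcal F}\le1\}$. We call deterministic sequences $\lambda_1,\lambda_2$ *admissible* if
$$\lambda_1\le\lambda_2\to0,\qquad \mathcal N(\lambda_1)=o(n\lambda_1),\qquad \omega(\lambda_1)=o(\lambda_2).$$
Such sequences always exist. Indeed, $\mathcal N(\lambda)=O(1/\lambda)$, and $\omega(\lambda)\to0$ because $\mathcal G$ is relatively compact and $\mathcal U$ is dense. One can take $\lambda_1=n^{-1/3}$ and let $\lambda_2$ decrease slowly.

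The next theorem uses only model (1).

**Theorem 6.** *Let $\lambda_1,\lambda_2$ be admissible.*

*(a) $\mathcal E(\hat f)=O_P(\mathcal A(\lambda_2)+\lambda_2)$. In particular, $\mathcal E(\hat f)\to0$ in probability in both cases of Theorem 2.*

*(b) If $u^\circ=0$, $T$ is injective on $L^2(\mathbb P_X)$, and $\mathbb E[Y\varepsilon]\ne0$, then $\|\hat f\|\to\infty$ in probability.*

*(c) Suppose that the source condition $\mathbb E[Y\mid X]=\mathbb E[v(Z)\mid X]$ holds for some $v\in L^2(\mathbb P_Z)$. Let $\Delta$ be the distance from $\mathbb E[Y\varepsilon]$ to the interval $[0,\|\mathbb E[\varepsilon\mid W]\|^2]$. Then*
$$\|v\|\sqrt{2\mathcal E(\hat f)}\ \ge\ \Delta-o_P(1),\qquad\text{and}\qquad\Delta\ \ge\ \operatorname{Cov}(f^*(X),\varepsilon)+\mathbb E\operatorname{Var}(\varepsilon\mid W).$$

Our main result exhibits all three behaviors with the same kernels and tuning.

**Theorem 7.** *Suppose that Assumption 1 holds with $\pi(z)=\Pi z$, where $\Pi$ has rank $d$ and $Z$ is non-degenerate Gaussian. Let $k$ be any Matérn kernel, and let $l(w,w')=e^{-|w-w'|^2/2\sigma^2}$ with $\sigma^2\Pi\Pi^\top\prec\operatorname{Cov}(V)$. Set*
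$$\lambda_1=e^{\sqrt{\log n}}/n,\qquad\lambda_2=e^{2\sqrt{\log n}}/n .$$

*(a) If $f^*$ is rough, then $\mathcal E(\hat f)=O_P(n^{-1+\eta})$ for every $\eta>0$.*

*(b) If $f^*$ is rough and $\mathbb E[Y\varepsilon]\neq0$, then $\|\hat f-f^*\|\to\infty$ in probability.*

*(c) If $f^*$ is a non-constant polynomial with $\operatorname{Cov}(f^*(X),\varepsilon)\ge0$, then $\mathcal E(\hat f)\ge c-o_P(1)$ for some $c>0$.*

*Part (a) also holds for any sub-Gaussian $Z$, and without the rank condition.*

The equation $\mathbb E[Y\varepsilon]=0$ excludes at most one affine hyperplane of structural functions. Hence (a) and (b) hold together for almost every $f^*$ in any $H^s$ with $s>d/2$. The sign condition in (c) holds for at least one of $p$ and $-p$, and for both when there is no confounding.

No estimator can improve the exponent in (a) uniformly, even over the rough functions $f^*+t$ with $|t|\le1$. The samples generated by $t=0$ and $t=n^{-1/2}$ have bounded Kullback–Leibler divergence, so Le Cam's two-point argument gives a lower bound of order $1/n$.

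## 5 Example

We evaluate the linear model of [1, Sec. 3.4] in closed form:
$$Y=0.7X+e+\epsilon,\qquad X=0.8Z+0.2e+\zeta .$$
Here $Z,e,\epsilon,\zeta$ are independent centered Gaussians. We read their stated parameters $2,2,0.1,0.1$ as variances.

For $f(x)=\beta x$, the residual $Y-Sf$ is jointly Gaussian with $X$. It lies in $\mathcal K$ exactly when it is uncorrelated with $X$. The population game, played over all of $L^2(\mathbb P_X)$, is therefore solved by the linear function with slope $\mathbb E[XY]/\|\mathbb E[X\mid W]\|^2$.

| Population solution | Slope | Excess risk |
|---|---|---|
| Structural function | 0.70 | 0 |
| Least squares | 0.97 | 0.048 |
| DualIV | 1.03 | 0.070 |

DualIV is more biased here than ordinary regression. For the estimator of Theorem 7 with $\sigma=1/2$, Theorem 6(c) applies with $\Delta\approx0.319$ and $\|v\|\approx1.257$. It gives $\mathcal E(\hat f)\ge0.032-o_P(1)$.

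Now add to $0.7x$ a Matérn sample path of arbitrarily small amplitude and arbitrarily high finite smoothness. By Proposition 4 and Theorem 7(a), for almost every such path the same estimator has excess risk $O_P(n^{-1+\eta})$ for every $\eta>0$.

## 6 Conclusion

An outcome-dependent dual function changes the objective of IV regression. For typical structural functions under Gaussian errors, the changed objective still minimizes the IV risk, and it can do so with the optimal exponent. The resulting estimate need not be close to the structural function.

The results have limits. The constants depend on $f^*$, so they give no finite-sample assurance for nearly linear functions. The fast rate uses Gaussian errors and a Matérn kernel for $f$. We do not analyze the data-driven tuning of [1], and we do not classify all analytic structural functions. It also remains open whether the factor $n^{o(1)}$ can be reduced to a power of $\log n$.

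## Broader impact

A DualIV fit can evaluate policies that act through the instrument accurately while giving a badly wrong dose–response curve. When the curve itself informs decisions, a dual function of the instrument alone is the safer choice.

## Appendix A. Smoothing the dual function

Let Assumption 1 hold, and let $\phi$ be the density of $(V,\varepsilon)$. The law of $(X,Y,Z)$ is $\phi(x-\pi(z),y-f^*(x))\,dx\,dy\,\mathbb P_Z(dz)$. For $u\in L^2(\mathbb P_W)$, define
$$F_u(x,t)=\iint u(y,z)\,\phi(x-\pi(z),y-t)\,dy\,\mathbb P_Z(dz),$$
$$I_u(x)=\iint u(y,z)^2\,\phi(x-\pi(z),y-f^*(x))\,dy\,\mathbb P_Z(dz).$$
Thus $\int I_u=\|u\|^2$. Let $D=\operatorname{Var}(\varepsilon)\,\partial_t-\operatorname{Cov}(V,\varepsilon)\cdot\nabla_x$.

**Lemma 8.** *The function $F_u$ is real analytic on $\mathbb R^{d+1}$. There are constants $C_\alpha$, depending only on $\alpha$ and $\Sigma$, such that*
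$$|\partial^\alpha F_u(\theta)|\le C_\alpha I_u(x_1)^{1/2}\quad\text{whenever }|\theta-(x_1,f^*(x_1))|\le2. \tag{3}$$
*For every bounded measurable $\psi$,*
$$\mathbb E[u\,\psi(X)]=\int\psi(x)F_u(x,f^*(x))\,dx,\qquad \mathbb E[u\,\varepsilon\,\psi(X)]=\int\psi(x)(DF_u)(x,f^*(x))\,dx. \tag{4}$$

*Proof.* Fix $x_1$ with $I_u(x_1)<\infty$. Put $\xi=(x_1-\pi(z),\,y-f^*(x_1))$ and $\zeta=(x-x_1,\,f^*(x_1)-t)$. Then
$$F_u(x,t)=e^{-\zeta^\top\Sigma^{-1}\zeta/2}\iint u\,e^{-\zeta^\top\Sigma^{-1}\xi}\,\phi(\xi)\,dy\,\mathbb P_Z(dz).$$
For every $a>0$, the integral $\int e^{2a|\xi|}\phi(\xi)\,dy$ is bounded uniformly in $z$ and $x_1$. By Cauchy–Schwarz,
$$\iint|u|\,e^{a|\xi|}\phi(\xi)\,dy\,\mathbb P_Z(dz)\le C(a,\Sigma)\,I_u(x_1)^{1/2}.$$
So $F_u$ extends to an entire function, can be differentiated under the integral, and satisfies (3).

The identities (4) follow from Fubini's theorem. For the second one, the last coordinate of $\xi\phi(\xi)=-\Sigma\nabla\phi(\xi)$ shows that applying $D$ to $\phi(x-\pi(z),y-t)$ multiplies it by $y-t$. ∎

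## Appendix B. Smooth functions on rough graphs

If a polynomial is small on a continuous graph, then part of that graph lies in a band with smooth edges on which the polynomial stays small.

**Lemma 9.** *For all integers $d,J,m\ge1$ there are $c_0,C_0>0$ with the following property. Let $g:B(0,1)\to(-1,1)$ be continuous. Let $P(x,t)$ be a real polynomial of degree at most $J$ with $|P(x,g(x))|<1$ on $B(0,1)$. Then there are a ball $B'\subset B(0,1)$ of radius $c_0$ and functions $a_-<g<a_+$ on $B'$ such that $\|a_\pm\|_{C^m(B')}\le C_0$ and*
$$|P(x,t)|<1\quad\text{for }x\in B',\ a_-(x)<t<a_+(x).$$

*Proof.* Let $p$ be the product of the distinct irreducible real factors of $(P^2-1)(t^2-1)$, omitting $t-2$ and $t-3$ if they occur. Viewing $p$ as a polynomial in $t$, let $\Xi(x)$ be the product of its leading coefficient, its discriminant, $p(x,2)$ and $p(x,3)$. Since $p$ is square-free and not divisible by $t-2$ or $t-3$, the polynomial $\Xi$ is non-zero. Its degree is bounded in terms of $J$.

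Let $x'$ maximize $|\Xi|$ on $B(0,1/2)$. By equivalence of norms on polynomials of bounded degree, $|\nabla\Xi|\le C|\Xi(x')|$ on the complex unit ball. Hence $\Xi$ has no zero in a complex ball about $x'$ of radius $4c_0\le1/2$, where $c_0$ depends only on $d$ and $J$. On this ball, the roots of $p(x,\cdot)$ are holomorphic functions that never meet one another and that omit the values $2$ and $3$.

If $a$ is one of these roots, then so is $x\mapsto\overline{a(\bar x)}$. A root that is real at one real point is therefore real at all real points of the ball. The real roots include $\pm1$, and the graph of $g$ meets none of them. By connectedness, it lies between two consecutive real roots, with $-1\le a_-<g<a_+\le1$. The band between them is connected and contains no zero of $P^2-1$. Thus $|P|<1$ there.

Schottky's theorem states that a holomorphic function on the unit disc that omits two fixed values, and has modulus at most one at the origin, is bounded on the disc of radius $1/2$ by a constant depending only on those values. Apply it to $a_\pm$ on each complex line through $x'$. Cauchy's estimates then give the $C^m$ bounds on $B'=B(x',c_0)$. ∎

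Now let $\delta\to0$ along a sequence. Write $a\lessapprox\delta^\kappa$ if $a=O(\delta^{\kappa-\eta})$ for every $\eta>0$. Such bounds will always be uniform over the points considered. Given a function $f$, put
$$L=\log(1/\delta),\qquad K=B(0,L),\qquad\Gamma=\{(x,f(x)):x\in K\}.$$
Every fixed power of $L$ is $\lessapprox1$.

**Theorem 10 (Stability on rough graphs).** *Let $f$ be rough and $s\ge0$. Let $F=F_\delta$ be smooth functions on $\mathbb R^{d+1}$ such that:*

1. *for every $\alpha$, $|\partial^\alpha F|\lessapprox1$ within distance one of $\Gamma$;*
2. *$|\int\psi(x)F(x,f(x))\,dx|\le C\delta\|\psi\|_{H^s}$ for all $\psi\in C_c^\infty(\mathbb R^d)$.*

*Then $\sup_\Gamma|\partial^\alpha F|\lessapprox\delta$ for every $\alpha$.*

*Proof.* Let $\kappa$ be the largest number in $[0,1]$ such that $\sup_\Gamma|\partial^\alpha F|\lessapprox\delta^\kappa$ for all $\alpha$. It exists by hypothesis 1 and the definition of $\lessapprox$. We assume $\kappa<1$ and improve it. Throughout, $\delta$ is sufficiently small.

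*Step 1: a neighborhood of the graph.* Fix $\tau>0$ and $\alpha$. Expand $\partial^\alpha F$ about the nearest point of $\Gamma$ to an order larger than $1/\tau$, and bound the remainder by hypothesis 1. This gives
$$|\partial^\alpha F|\lessapprox\delta^\kappa\quad\text{within distance }\delta^\tau\text{ of }\Gamma. \tag{5}$$

*Step 2: improving the values of $F$.* Put $\tau_0=(1-\kappa)/(s+d/2+\gamma)$ and $\kappa_1=\kappa+\gamma\tau_0$, so that $\kappa<\kappa_1<1$. For $x_0\in K$, take a smooth probability density $\psi$ supported in $B(x_0,\delta^{\tau_0})$, with $\|\psi\|_{H^s}\le C\delta^{-\tau_0(s+d/2)}$.

By hypothesis 2, the $\psi$-average of $F(x,f(x))$ is $O(\delta^{\kappa_1})$. By the Hölder condition and (5), the oscillation of $F(x,f(x))$ on this ball is $\lessapprox\delta^{\kappa+\gamma\tau_0}$. Hence
$$\sup_\Gamma|F|\lessapprox\delta^{\kappa_1}. \tag{6}$$

*Step 3: a nearby point with small derivatives.* With $m$ and $r$ from (2), set
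$$A_0=\frac{m+1}{m-r}>1,\qquad A=rA_0+3 .$$
Fix $\tau>0$ and an integer $N\ge1$, and put $\varrho=\delta^\tau$. Consider any ball $B(x_*,\varrho)\subset K$. Let $U$ be the ball of radius $\varrho^{\gamma/2}$ about $\theta_*=(x_*,f(x_*))$. The graph of $f$ over $B(x_*,\varrho)$ lies in the concentric ball of half that radius. We claim that some $\theta_1\in U$ satisfies
$$|\partial^\alpha F(\theta_1)|\lessapprox\delta^{\kappa_1}\varrho^{-A|\alpha|}\qquad\text{for }|\alpha|\le N. \tag{7}$$

Let $P$ be the Taylor polynomial of $F$ at $\theta_*$, of a fixed degree $J\ge N+2/(\gamma\tau)$. Then $|\partial^\alpha(F-P)|\lessapprox\delta$ on $U$ for $|\alpha|\le N$. By (6),
$$M:=\delta+\sup_{x\in B(x_*,\varrho)}|P(x,f(x))|\lessapprox\delta^{\kappa_1}.$$
Apply Lemma 9 to $g(x)=f(x_*+\varrho x)-f(x_*)$ and the polynomial $P(x_*+\varrho x,f(x_*)+t)/M$. In the original coordinates, we obtain functions $a_-<f<a_+$ on a ball $B(x',c_0\varrho)\subset K$, with $|P|<M$ between them. Their derivatives of order $i$ are $O(\varrho^{-i})$ for $1\le i\le m$.

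Put $h=\varrho^{A_0}$. On $B(x',h)$, the function $a_-$ is within $C(h/\varrho)^m=Ch^r\varrho$ of a polynomial of degree less than $m$. By (2), some $x_1\in B(x',h)$ satisfies
$$f(x_1)-a_-(x_1)\ \ge\ c(1+L)^{-b}h^r-Ch^r\varrho\ \ge\ 2h^r\varrho .$$
The point $\theta_1=(x_1,f(x_1)-h^r\varrho)$ lies in $U$. Its vertical distance to both edges of the band is at least $h^r\varrho$, and the edges are $O(1/\varrho)$-Lipschitz. The band therefore contains the ball about $\theta_1$ of radius $h^r\varrho^3=\varrho^A$.

Equivalence of norms on polynomials of degree at most $J$, rescaled to this ball, gives $|\partial^\alpha P(\theta_1)|\le CM\varrho^{-A|\alpha|}$. This proves (7). The constants depend on $N$ and $\tau$, but the exponent $A$ does not.

*Step 4: improving all derivatives.* Fix a multi-index $\beta$. Apply Step 3 with
$$N=2|\beta|+1,\qquad\tau=\frac{\kappa_1-\kappa}{2AN}.$$
Every $x_0\in K$ belongs to some ball $B(x_*,\varrho)\subset K$, and then $\theta_0=(x_0,f(x_0))\in U$. Expand $\partial^\beta F$ about $\theta_1$, keeping derivatives of $F$ up to order $N$. Use (7) for these terms and (5) for the remainder. Since $N+1-|\beta|\ge N/2$,
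$$|\partial^\beta F(\theta_0)|\lessapprox\delta^{\kappa_1}\varrho^{-AN}+\delta^\kappa\varrho^{\gamma N/4}\le2\,\delta^{\kappa+\gamma(\kappa_1-\kappa)/(8A)}.$$
The final exponent lies in $(\kappa,1)$ and does not depend on $\beta$. This contradicts the maximality of $\kappa$. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 1

Conditioning on $W$ gives $\Psi(f,u)=\langle Sf-Y,u\rangle-\frac12\|u\|^2$, which is maximized at $u=Sf-Y$. The space $\mathcal K$ is the orthogonal complement of the range of $S$. Hence
$$\|Y-Sf\|^2=\|u^\circ\|^2+\|Y-u^\circ-Sf\|^2,$$
and the last term has infimum zero. Along a minimizing sequence, $Y-Sf_j\to u^\circ$. Conditioning on $Z$ gives $T(f^*-f_j)\to\mathbb E[u^\circ\mid Z]$. ∎

### C.2 Proof of Theorem 2

**(a)** Let $u\in\mathcal K$. By (4) and continuity, $F_u$ vanishes on the graph of $f^*$. Let $O$ be the open set in the statement.

Suppose that $\partial_t^jF_u$ vanishes on the graph over $O$. If $\partial_t^{j+1}F_u$ were non-zero at a point of that graph, the analytic implicit function theorem would make the continuous function $f^*$ analytic near that point. By induction, all $t$-derivatives of $F_u$ vanish on the graph over $O$.

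Analyticity now gives $F_u=0$ on $O\times\mathbb R$, and hence everywhere. By (4), $\langle u,\varepsilon\rangle=0$. Also $\langle u,f^*\rangle=0$, because $u\in\mathcal K$. Thus $Y\perp\mathcal K$.

**(b)** For bounded measurable $\psi$, let
$$J_p(\psi)=\|\mathbb E_p[\psi(X)-\varepsilon\mid W]\|^2=\sup_{|u|\le\|\psi\|_\infty+1}\mathbb E_p\big[2(\psi(X)-\varepsilon)u(W)-u(W)^2\big].$$
The second expression is Lipschitz in $p\in\mathcal P$. Taking $f=f^*+\psi$ in Proposition 1 gives $\|u^\circ\|^2=\inf_\psi J_p(\psi)$. Each set $\{p:\|u^\circ\|^2<1/j\}$ is therefore open. By Baire's theorem, it suffices to show that each is dense.

Fix $p\in\mathcal P$ and $0<\eta<1$. Define
$$p_N(x\mid z,e)=\frac{p(x\mid z,e)(1+\eta e\cos Nx_1)}{c_N(z,e)},\qquad\psi_N(x)=\frac2\eta\cos Nx_1,$$
where $c_N$ normalizes the density. The family $\{p(\cdot\mid z,e)\}$ is compact in $L^1$, so $c_N\to1$ uniformly by the Riemann–Lebesgue lemma. Hence $\|p_N-p\|_\infty\le2\eta\|p\|_\infty$ for large $N$.

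Write $p_\varepsilon$ for the density of $\varepsilon$, and put $e=y-f^*(x)$. Multiplying out $(\psi_N-e)(1+\eta e\cos Nx_1)$ shows that the $L^1$ norm of $\mathbb E_{p_N}[\psi_N(X)-\varepsilon\mid W]$ is, up to $o(1)$,
$$\iint\Big|\int\Big[\Big(\frac2\eta-\eta e^2\Big)\cos Nx_1+e\cos2Nx_1\Big]p(x\mid z,e)\,p_\varepsilon(e)\,dx\Big|\,dy\,\mathbb P_Z(dz).$$
This tends to zero by the Riemann–Lebesgue lemma and dominated convergence. The conditional expectation is bounded by $2/\eta+1$, so $J_{p_N}(\psi_N)\to0$. Since $\eta$ was arbitrary, density follows. ∎

### C.3 Proof of Proposition 4

Let the RKHS of $G$ be $H^{\nu+d/2}$, with $\nu>0$, and put $f=f_0+(1+|x|^2)^{-a}G$. By stationarity and Kolmogorov's continuity theorem, for some $\gamma>0$ the $C^\gamma$ norms of $G$ on the balls $B(j,d+1)$, $j\in\mathbb Z^d$, have the same finite mean. By Borel–Cantelli, they are almost surely $O(\langle j\rangle^{d+1})$. Thus $f$ is tempered Hölder.

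Choose $r$ and an integer $m$ with $\nu+d<r<m$. For dyadic $h\le1$ and $x\in h\mathbb Z^d$, consider the Gaussian variable
$$\Delta_h^mf(x)=\sum_{i=0}^m(-1)^i\binom mi f(x+ihe_1).$$
Its standard deviation is the norm of the corresponding linear functional on the RKHS of $G$. Test this functional on a bump that equals one at $x$, is supported in $B(x,h/2)$, and has norm $O(h^{-\nu})$. The standard deviation is then seen to be at least $c\langle x\rangle^{-2a}h^\nu$. For $t>0$, it follows that
$$\mathbb P\big(|\Delta_h^mf(x)|\le t\langle x\rangle^{-2a-d-1}h^r\big)\le Ct\langle x\rangle^{-d-1}h^{r-\nu}.$$
The sum over all $x$ and $h$ is at most $Ct\sum_hh^{r-\nu-d}=O(t)$. Almost surely, there is therefore some $t>0$ for which none of these events occurs.

Every ball of radius $h_0\le1$ contains such a progression $x,\dots,x+mhe_1$ with $h\ge h_0/(2(m+d))$. The operator $\Delta_h^m$ annihilates each polynomial $P$ of degree less than $m$, so $|\Delta_h^mf(x)|\le2^m\sup|f-P|$, with the supremum over that ball. This proves (2).

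For the last assertion, take $\nu>\lceil s\rceil$ and $a=d$. The derivatives of $G$ up to order $\lceil s\rceil$ are stationary with finite variance, so $(1+|x|^2)^{-d}G\in H^s$ almost surely. Every $f_0\in H^s$ is Hölder, and the rough functions form an $F_\sigma$ subset of $H^s$. The law of this process thus witnesses prevalence. ∎

### C.4 Proof of Theorem 5

Let $\lambda\to0$ along an arbitrary sequence, and put $\delta=\sqrt\lambda$. Let $f_\lambda$ attain $\mathcal A=\mathcal A(\lambda)>0$, and set $g=Y-Sf_\lambda$. The first-order condition is
$$\langle g,S\psi\rangle=\lambda\langle f_\lambda,\psi\rangle_{\mathcal F}\quad\text{for all }\psi\in\mathcal F.$$
Taking $\psi=f_\lambda$ gives $\mathcal A=\langle g,Y\rangle$. Hence $u=g/\sqrt{\mathcal A}$ satisfies
$$\|u\|\le1,\qquad|\mathbb E[u\,\psi(X)]|\le\delta\|\psi\|_{\mathcal F},\qquad\sqrt{\mathcal A}=\langle u,Y\rangle. \tag{8}$$

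We apply Theorem 10 to $F_u$ and $f^*$. Hypothesis 2 follows from (4) and (8). For hypothesis 1, let $\theta$ be within distance one of $(x_0,f^*(x_0))$, where $x_0\in K$. For every $x_1\in B(x_0,cL^{-b/\gamma})$, the point $(x_1,f^*(x_1))$ is within distance two of $\theta$. Since $\int I_u\le1$, one such $x_1$ has $I_u(x_1)\le CL^{bd/\gamma}$. Then (3) gives $|\partial^\alpha F_u(\theta)|\lessapprox1$.

By Theorem 10, both $|F_u|$ and $|DF_u|$ are $\lessapprox\delta$ on $\Gamma$. The function $f^*$ grows at most polynomially, so (4) yields
$$|\mathbb E[uY\mathbf 1_K(X)]|=\Big|\int_K\big[f^*(x)F_u(x,f^*(x))+(DF_u)(x,f^*(x))\big]dx\Big|\lessapprox\delta .$$
Since $X$ is sub-Gaussian, the remaining part satisfies
$$|\mathbb E[uY\mathbf 1_{K^c}(X)]|\le(\mathbb EY^4)^{1/4}\,\mathbb P(|X|>L)^{1/4}=O(\delta).$$
By (8), $\mathcal A\lessapprox\delta^2=\lambda$. The sequence was arbitrary, which proves the theorem. ∎

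### C.5 Proof of Theorem 6

Let $\iota:\mathcal U\to L^2(\mathbb P_W)$ be the inclusion, so that $\mathcal C=\iota^*\iota$. Put
$$\Lambda_\lambda=\iota(\mathcal C+\lambda)^{-1}\iota^*,\qquad\|g\|_\lambda^2=\langle g,\Lambda_\lambda g\rangle .$$
Then $\|g\|_\lambda\le\|g\|$, and $\|g\|_\lambda$ decreases in $\lambda$. It is a norm because $\mathcal U$ is dense. For $u\in\mathcal U$, Cauchy–Schwarz and spectral calculus give
$$|\langle u,g\rangle|\le\|g\|_\lambda\big(\|u\|+\sqrt\lambda\|u\|_{\mathcal U}\big),\qquad\|(I-\Lambda_\lambda)u\|\le\sqrt\lambda\|u\|_{\mathcal U}. \tag{9}$$
The population version of $\widehat Q$ is $Q(f)=\|Sf-Y\|_{\lambda_1}^2+\lambda_2\|f\|_{\mathcal F}^2$. Denote its minimizer by $f_n$ and its minimum by $q_n$. Then $0\le q_n\le\mathcal A(\lambda_2)\le\|Y\|^2$. Abbreviate $\omega=\omega(\lambda_1)$.

**Sampling error.** Let $\tilde\varphi=(\mathcal C+\lambda_1)^{-1/2}\varphi(W)$, so that $\|\tilde\varphi\|_{\mathcal U}^2\le1/\lambda_1$. The sample mean of $\tilde\varphi\otimes\tilde\varphi$ has mean squared Hilbert–Schmidt error at most $\mathcal N(\lambda_1)/(n\lambda_1)=o(1)$. Replacing $\widehat{\mathcal C}$ by $\mathcal C$ therefore changes the first term of $\widehat Q$ by a factor $1+o_P(1)$, uniformly in $f$.

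The sample means of $\tilde\varphi\otimes k(X,\cdot)$ and $Y\tilde\varphi$ have mean squared errors at most $\mathcal N(\lambda_1)/n=o(\lambda_2)$. Hence the sample mean of $(f(X)-Y)\tilde\varphi$ has squared error $o_P(\lambda_2)(1+\|f\|_{\mathcal F}^2)$, uniformly in $f$. Its expectation has norm $\|Sf-Y\|_{\lambda_1}$. It follows that
$$\sup_{f\in\mathcal F}\frac{|\widehat Q(f)-Q(f)|}{Q(f)+\lambda_2}=o_P(1).$$
Since $\widehat Q(\hat f)\le\widehat Q(f_n)$, we obtain
$$Q(\hat f)\le q_n+o_P(q_n+\lambda_2). \tag{10}$$

**(a)** For $f\in\mathcal F$, put $g=Sf-Y$, $\bar g=\mathbb E[g\mid Z]=Tf-Tf^*$ and $M=1+\|f\|_{\mathcal F}$. By the definition of $\omega$, some $u\in\mathcal U$ satisfies $\|\bar g-u\|\le\omega M$ and $\sqrt{\lambda_1}\|u\|_{\mathcal U}\le\sqrt\omega M$. Since $\|g\|\le CM$, (9) gives
$$\|\bar g\|^2=\langle u,g\rangle+\langle\bar g-u,g\rangle\le\|g\|_{\lambda_1}\big(\|\bar g\|+\omega M+\sqrt\omega M\big)+C\omega M^2 .$$
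For large $n$, this implies
$$2\mathcal E(f)=\|\bar g\|^2\le C\big(\|g\|_{\lambda_1}^2+\omega M^2\big)\le C\big(Q(f)+\lambda_2\big).$$
Now apply (10).

**(b)** Suppose that $Sf=Y$ for some $f\in L^2(\mathbb P_X)$. Then $Tf=Tf^*$, so $f=f^*$ and $\mathbb E[\varepsilon\mid W]=0$. This contradicts $\mathbb E[Y\varepsilon]\ne0$. By weak compactness and weak lower semicontinuity,
$$\min_{\|f\|\le M}\|Sf-Y\|_{\lambda=1}>0\quad\text{for every }M .$$
On the other hand, $u^\circ=0$ implies $q_n\to0$. For large $n$, (10) then gives $\|S\hat f-Y\|_{\lambda=1}^2\le Q(\hat f)=o_P(1)$. Thus $\mathbb P(\|\hat f\|\le M)\to0$.

**(c)** The first-order condition for $f_n$ gives $q_n=\langle Y,\Lambda_{\lambda_1}(Y-Sf_n)\rangle$. Since $Q$ is quadratic, (10) implies
$$\|S(\hat f-f_n)\|_{\lambda_1}^2\le Q(\hat f)-q_n=o_P(1).$$
It also implies $\|Y-S\hat f\|=O_P(\lambda_2^{-1/2})$. By (9) and $Y\in\mathcal G$, we have $\|(I-\Lambda_{\lambda_1})Y\|\le\omega+\sqrt\omega=o(\lambda_2^{1/2})$. Combining these bounds,
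$$q_n=\langle Y,Y-S\hat f\rangle+o_P(1)=\mathbb E[Y\varepsilon]-\langle Y,\hat f-f^*\rangle+o_P(1).$$
The source condition gives $\langle Y,\hat f-f^*\rangle=\langle v,T(\hat f-f^*)\rangle$. Moreover, $q_n\ge0$ and
$$\limsup q_n\le\|u^\circ\|^2\le\|Sf^*-Y\|^2=\|\mathbb E[\varepsilon\mid W]\|^2 .$$
Hence $|\langle v,T(\hat f-f^*)\rangle|\ge\Delta-o_P(1)$, and Cauchy–Schwarz proves the first inequality. The second follows from
$$\mathbb E[Y\varepsilon]-\|\mathbb E[\varepsilon\mid W]\|^2=\operatorname{Cov}(f^*(X),\varepsilon)+\mathbb E\operatorname{Var}(\varepsilon\mid W).\qquad∎$$

### C.6 Proof of Theorem 7

We first prove that, for small $\lambda$,
$$\mathcal N(\lambda)\le\log^C(1/\lambda),\qquad\omega(\lambda)\le\lambda\log^C(1/\lambda). \tag{11}$$
These bounds make the stated tuning admissible. Their proof does not use the rank condition. It needs only that $Z$ is sub-Gaussian and that $f^*$ grows at most polynomially. Under these conditions $(X,W)$ has all moments, and we can choose $L=\log^{C}(1/\lambda)$, with $C\ge1$, such that $\mathbb P(|(X,W)|>L)\le\lambda^4$.

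**Bounding $\mathcal N$.** Splitting on the event $|W|\le L$ gives
$$\mathcal N(\lambda)\le(1+L^2)\operatorname{tr}\big(\mathcal C(\mathcal C+\lambda)^{-1}\big)+O(1).$$
The functions $e^{-|w|^2/2\sigma^2}(w/\sigma)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal U$. Let $P_N$ project onto those with $|\alpha|<N$. Then
$$\operatorname{tr}\big(\mathcal C(\mathcal C+\lambda)^{-1}\big)\le N^{1+d_z}+\lambda^{-1}\mathbb E\|(I-P_N)\varphi(W)\|_{\mathcal U}^2 .$$
The quantity $\|(I-P_N)\varphi(w)\|_{\mathcal U}^2$ is the probability that a Poisson variable with mean $|w|^2/\sigma^2$ is at least $N$. For $|w|\le L$ and $N=\lceil2L^2/\sigma^2+\log(1/\lambda)\rceil$, Chernoff's bound makes this at most $\lambda$. The first part of (11) follows.

**Bounding $\omega$.** In terms of Fourier transforms, $\|u\|_{\mathcal U}^2=c\int|\hat u(\zeta)|^2e^{\sigma^2|\zeta|^2/2}d\zeta$, and we use this formula for complex $u$ as well. Let $\chi$ be the convolution of $\mathbf 1_{B(0,2L)}$ with the $N(0,\sigma^2I)$ density on $\mathbb R^{1+d_z}$. Then $0\le\chi\le1$, and $1-\chi\le\lambda^2$ on $B(0,L)$. The inequality $|\zeta+\vartheta|^2\le2|\zeta|^2+2|\vartheta|^2$ and Plancherel's theorem give
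$$\|e^{i\vartheta\cdot w}\chi\|_{\mathcal U}\le CL^{(1+d_z)/2}e^{\sigma^2|\vartheta|^2/2}.$$
For $g\in L^2(\mathbb R^d)$, we have $Tg(z)=c\int\hat g(\xi)e^{-\xi^\top\operatorname{Cov}(V)\xi/2}e^{i\xi^\top\Pi z}d\xi$. The bandwidth condition and Cauchy–Schwarz therefore yield
$$\|\chi\,Tg\|_{\mathcal U}\le CL^{(1+d_z)/2}\|g\|_{L^2(\mathbb R^d)} .$$

We approximate the elements of $\mathcal G$ as follows.

- For $Tf$ with $\|f\|_{\mathcal F}\le1$, use $\chi\,Tf$.
- For $Tf^*$, use $\chi\,T(f^*\mathbf 1_{B(0,L)})$.
- For $Y$, use the convolution of $y\mathbf 1_{B(0,2L)}(w)$ with the $N(0,\sigma^2I)$ density. It differs from $y$ by at most $(|y|+\sigma)(1-\chi)^{1/2}$.

Each approximant has $\mathcal U$-norm bounded by a fixed power of $L$. Each error is $O(\lambda)$ in $L^2(\mathbb P)$, by Cauchy–Schwarz, the fourth-moment bounds and the choice of $L$. This proves (11).

**(a)** Theorems 5 and 6(a) give $\mathcal E(\hat f)=O_P(\lambda_2^{1-\eta})$ for every $\eta>0$, and $\lambda_2=n^{-1+o(1)}$.

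**(b)** Theorem 5 gives $u^\circ=0$. If $g\in L^2(\mathbb P_X)$ and $Tg=0$, then the analytic function $a\mapsto\mathbb Eg(a+V)$ vanishes almost everywhere, because $\Pi Z$ has a positive density. Uniqueness of Laplace transforms gives $g=0$. So $T$ is injective, and Theorem 6(b) applies.

**(c)** By joint Gaussianity, $\mathbb E[Y\mid X]$ is $f^*$ plus an affine function, and is thus a polynomial. By the rank condition, some affine function $Z'$ of $Z$ has the form $Z'=X+\zeta$, with $\zeta$ Gaussian and independent of $X$. The map $P\mapsto\mathbb E[P(Z')\mid X]$ preserves the top-degree part of a polynomial. It is therefore bijective on polynomials of any bounded degree, and the source condition holds.

Finally, $X$ has a positive density given $W$, and $f^*$ is not constant. Hence
$$\mathbb E\operatorname{Var}(\varepsilon\mid W)=\mathbb E\operatorname{Var}(f^*(X)\mid W)>0 .$$
Thus $\Delta>0$, and Theorem 6(c) completes the proof. ∎
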